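\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbf{X}^n}
\newcommand{\Y}{\mathbf{Y}}

\title{A greedy proof of the tradeoff between rate and\\ decoding complexity for codes on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Consider a code used over a binary-input memoryless channel of capacity $C$, and suppose that each channel output shares at least $\tau$ bits of information with some set of at most $k-1$ other outputs. Grover showed that reliable communication then requires a rate of at most $C-\tau/k$, by averaging the chain rule over all orderings of the outputs. We give a proof of a few lines that uses one ordering: choose an unread output, read its neighbors, read the output itself, and repeat. When decoding neighborhoods grow no faster than the node degrees indicate, as in regular LDPC and LDGM codes, one more line gives Grover's lower bound of order $\log(\tau/\epsilon)$ on the message passing operations per bit at gap $\epsilon$ from capacity. This line replaces a step that had been checked only numerically.
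\end{abstract}

\section{Introduction}
Khandekar and McEliece \cite{km} asked how the cost per bit of message passing decoding grows as the gap $\epsilon$ between rate and capacity shrinks. On the binary erasure channel (BEC) it need not grow at all \cite{psu}. For other channels, Grover \cite{grover} identified an obstruction, building on an observation of Etesami, Molkaraie and Shokrollahi about LT codes (see \cite{es}). If a decoding neighborhood of size $k$ reveals $\tau$ bits about each channel output, then $\epsilon\geq\tau/k$. An estimate of $k$ from the node degrees turns this into a lower bound of order $\log(1/\epsilon)$ on the complexity, for fixed $\tau$.

The difficulty is that the chain rule profits from a neighborhood only when all of it precedes the output it predicts. In \cite{grover} the use of a single ordering is set aside for this reason. The output entropy is instead expanded in all $n!$ orders, the sums are exchanged, and the favorable orders are counted for each output. The complexity bound then goes through a supremum over the number of iterations, whose growth is found numerically.

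We show that a single greedy ordering suffices and loses nothing. The rate bound becomes the textbook converse to the coding theorem, with the outputs read in that order. It uses only the chain rule, monotonicity of mutual information, and Fano's inequality. The complexity bound then follows from $x\leq 2^x$.

The greedy idea comes from the study of locally recoverable codes. Gopalan, Huang, Simitci and Yekhanin \cite{ghsy} bound the minimum distance by collecting one repair group at a time, and Papailiopoulos and Dimakis \cite{pd} do so with entropy in place of rank. There each symbol is an exact function of a few others, and there is no channel. Mazumdar \cite{mazumdar} bounds the rate of such codes on the BEC, and on other symmetric channels by comparison with the BEC. Our contribution is to notice that the same bookkeeping applies directly to partial information among noisy outputs. The selection rule we use for unequal neighborhoods is taken from the greedy proof of the weighted Caro--Wei bound on independent sets \cite{sty}. Sphere-packing bounds on neighborhood size, under a different measure of success and for two specific channels, appear in \cite{sg}.

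Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the theorem, proves it, and then treats systematic and irregular codes. Section~\ref{sec:necessary} derives a necessary condition for achieving capacity, and Section~\ref{sec:discussion} discusses sharpness.

\section{Notation and Definitions}
\label{sec:notation}
A codeword $\X$ is drawn uniformly from a binary code of length $n$ and rate $R>0$. It is sent over a memoryless channel of capacity $C$, and $\Y^n$ is received. The output alphabet is arbitrary, and symmetry is assumed only where stated. We write $\Y_T=(Y_j)_{j\in T}$. Logarithms are to base 2, and $h$ is the binary entropy function.

Let $P_e$ be the average bit error probability of any decoder, measured on either the information bits or the code bits. Put
\[
\epsilon=C-R,\qquad \delta=\epsilon+h(P_e).
\]
Our bounds concern $\delta$ and hold at every block length. Along a sequence of codes with $P_e\to0$ they become bounds on $\epsilon$.

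Each index $i$ has a \emph{neighborhood} $N_i\subseteq\{1,\dots,n\}\setminus\{i\}$, whose \emph{size} and \emph{decoding success} are
\[
k_i=|N_i|+1,\qquad \tau_i=I(Y_i;\Y_{N_i}).
\]
Thus $\tau_i$ is the entropy drop $H(Y_i)-H(Y_i|\Y_{N_i})$ used in \cite{grover}.\footnote{The size counts $i$ itself. The definition in \cite{grover} leaves $i$ out, but the permutation count there includes it. Section~\ref{sec:discussion} shows that it must be included.} In the rate bound the sets $N_i$ are arbitrary.

In the complexity bound, the decoder runs $l\geq1$ iterations on a graph with variable and check degrees $\alpha,\beta\geq1$ (average degrees, if the graph is irregular). Then $N_i$ consists of the other outputs that can reach node $i$ in those iterations. Following \cite{grover}, the number of operations per information bit is counted as
\[
c=(\alpha+\beta)\,l/R .
\]

\section{Bounds on the rate and on the decoding complexity}
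\label{sec:main}
\begin{theorem}[Grover \cite{grover}]
\label{thm}
Suppose that $\tau_i\geq\tau>0$ and $k_i\leq k$ for every $i$. Then
\begin{equation}
\label{eq:rate}
R\leq C-\frac{\tau}{k}+h(P_e).
\end{equation}
If in addition $k\leq(\alpha\beta)^l$, then
\begin{equation}
\label{eq:complexity}
\delta\geq\tau\,2^{-Rc},\quad\text{that is,}\quad c\geq\frac1R\log\frac{\tau}{\delta}.
\end{equation}
\end{theorem}

So, under these hypotheses and with $\tau$ fixed and $P_e\to0$, bounded complexity keeps the rate away from capacity, and a gap $\epsilon$ costs $\Omega(\log(1/\epsilon))$ operations per bit.

\subsection{Bound on $I(\X;\Y^n)$}
\label{sec:greedy}
Read the outputs one at a time. By the chain rule, $I(\X;\Y^n)$ is the sum over $j$ of the terms $I(\X;Y_j|\Y_T)$, where $T$ is the set read before $j$. Since the channel is memoryless,
\begin{align*}
I(\X;Y_j|\Y_T)&=I(\X,\Y_T;Y_j)-I(\Y_T;Y_j)\\
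&=I(X_j;Y_j)-I(\Y_T;Y_j).
\end{align*}
Every term is therefore at most $C$, and it is at most $C-\tau_j$ if $N_j\subseteq T$.

Now read in rounds: \emph{choose any unread $i$, read the unread members of $N_i$, and then read $i$.} A round reads at most $k$ outputs, so there are at least $n/k$ rounds. The last term of each round is at most $C-\tau$. Hence
\begin{equation}
\label{eq:info}
I(\X;\Y^n)\leq nC-\frac nk\,\tau .
\end{equation}

\subsection{Bound on the rate}
Fano's inequality for each bit and the concavity of $h$ give $H(\X|\Y^n)\leq nh(P_e)$. Therefore
\[
nR=H(\X)\leq I(\X;\Y^n)+nh(P_e),
\]
and \eqref{eq:info} yields \eqref{eq:rate}.

\subsection{Bound on the number of operations}
\label{sec:ops}
Since $x\leq2^x$ for all real $x$, the bound \eqref{eq:rate} gives
\begin{equation}
\label{eq:line}
\tau/\delta\leq k\leq(\alpha\beta)^l\leq2^{(\alpha+\beta)l}=2^{Rc}.
\end{equation}
This is \eqref{eq:complexity}, and Theorem~\ref{thm} is proved.\hfill$\blacksquare$

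\medskip
The condition $k\leq(\alpha\beta)^l$ holds for regular LDPC and LDGM codes. Indeed, within distance two of any node there are at most $\alpha\beta$ nodes on its own side of the graph, itself included. Each iteration thus multiplies the neighborhood size by at most $\alpha\beta$.

The condition also follows from the estimate of the neighborhood size adopted in \cite{grover}, since with $b=(\alpha-1)(\beta-1)$,
\[
1+b+\dots+b^l\leq(1+b)^l\leq(\alpha\beta)^l .
\]
Finally, $(\alpha\beta)^l\leq(c/l)^{2l+2}$, so \eqref{eq:line} contains the explicit bound $R\leq C-\tau/\sup_{l\geq1}(c/l)^{2l+2}$ given there for $P_e\to0$.

\subsection{Tightening the bound for unequal neighborhoods}
In a random ensemble, the success and the size vary from node to node. To allow for this, start each round of Section~\ref{sec:greedy} at an unread $i$ with the largest ratio $\tau_i/k_i$. The round reads at most $k_i$ indices $j$, so their ratios $\tau_j/k_j$ add up to at most $\tau_i$. Its last term is at most $C-\tau_i$. Summing over the rounds and applying Fano's inequality as before, we get, for arbitrary sets $N_i$,
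\begin{equation}
\label{eq:weighted}
\delta\geq\frac1n\sum_{i=1}^n\frac{\tau_i}{k_i}.
\end{equation}

If the hypotheses of \eqref{eq:rate} hold at only a fraction $1-\eta$ of the nodes, this still gives $\delta\geq(1-\eta)\tau/k$. By convexity of $1/x$, it also shows that in Theorem~\ref{thm} only the \emph{mean} of the $k_i$ needs to be at most $k$. Since \eqref{eq:weighted} holds for each code, it can be averaged over an ensemble. The number of iterations can be optimized as well, even separately at each node.

\subsection{Extension to systematic and irregular codes}
Two further cases are treated only informally in \cite{grover}. For systematic codes, success has to be inferred from the error probability of the information bits. For irregular graphs, average degrees do not control the neighborhood size. We supply proofs for both. They are not needed for Theorem~\ref{thm}.

Assume here that the channel is symmetric. The maximum-likelihood hard decision $Z_j$ on $Y_j$, with ties broken by a fair coin, is $X_j$ flipped independently with some probability $p$. Assume $0<p<1/2$, and put $\theta=1-2p$. We use two standard facts.

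First, suppose that $X_i$ is uniform and that a guess made from $\Y_{N_i}$ equals $X_i$ with probability $(1+\gamma_i)/2$. The guess then equals the uniform bit $Z_i$ with probability $(1+\theta\gamma_i)/2$. By data processing and the inequalities of Fano and Pinsker,
\begin{equation}
\label{eq:guess}
\tau_i\geq1-h\Big(\frac{1-\theta\gamma_i}{2}\Big)\geq\frac{\theta^2\gamma_i^2}{2}.
\end{equation}

Second, suppose that two conditionally independent observations of a uniform bit have optimal error probabilities $r$ and $s$. Then any decision based on both errs with probability at least $2rs$. This is because the optimal error for conditional densities $f_0,f_1$ is $\frac12\int\min(f_0,f_1)$, and
\[
\min(f_0g_0,f_1g_1)\geq\min(f_0,f_1)\min(g_0,g_1).
\]

\subsubsection{Systematic codes}
Suppose that each of the $nR$ information bits is estimated from $(Y_i,\Y_{N_i})$ with $k_i\leq k$, and that the error probabilities $q_i$ have mean $q<p$. By the second fact, the best guess from $\Y_{N_i}$ alone satisfies $q_i\geq p(1-\gamma_i)$. These $\gamma_i$ therefore have mean at least $1-q/p$. By \eqref{eq:weighted}, \eqref{eq:guess} and convexity,
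\[
\delta\geq\frac{\tau'}{k},\qquad\text{where }\tau'=\frac{R\,\theta^2}{2}\Big(1-\frac qp\Big)^2 .
\]
If $k\leq(\alpha\beta)^l$, then \eqref{eq:line} gives \eqref{eq:complexity} with $\tau'$ in place of $\tau$.

\subsubsection{Irregular LDPC codes}
Suppose that no bit is identically zero, and that the checks are linearly independent, so that $\alpha/\beta=1-R$ as in \cite{grover}. There are $n\alpha/\beta\geq n/\beta$ checks, and at least half of them have degree at most $2\beta$. Being independent, these involve at least $n/(2\beta)$ bits.

For each such bit $i$, let $N_i$ be the other bits of one such check containing it. Guess $X_i$ by the parity of their hard decisions. Then $k_i\leq2\beta$ and $\gamma_i=\theta^{k_i-1}$. By \eqref{eq:weighted} and \eqref{eq:guess}, and since $\beta\leq2^\beta$ and $\beta\leq c$,
\[
\delta\geq\frac{1}{2\beta}\cdot\frac{\theta^{4\beta}}{4\beta}\geq\frac18\Big(\frac{\theta^4}{4}\Big)^{c}.
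\]
Thus $c=\Omega(\log(1/\delta))$, with a constant depending on the channel and with no condition on neighborhood growth. Logarithmic growth of the average degree is a theorem of Sason and Urbanke \cite{su}, and the use of hard-decision parities goes back to Gallager \cite{gallager}.

\subsubsection{Irregular LDGM codes}
Even when all other information bits are known, an information bit of degree $d$ is seen through only $d$ channel uses. By the second fact, its error probability is at least $\frac12(2p)^d$. By convexity, the information bit error rate is at least $\frac12(2p)^\alpha$. This is the familiar error floor: the error rate can tend to zero only if $\alpha$, and hence $c$, tends to infinity.

\section{A necessary condition for achieving capacity}
\label{sec:necessary}
Let a sequence of codes achieve capacity, so that $\delta\to0$. For every fixed $k$ and any neighborhoods of size at most $k$, inequality \eqref{eq:weighted} gives
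\[
\frac1n\sum_{i=1}^n I(Y_i;\Y_{N_i})\leq k\delta\longrightarrow0 .
\]
A bounded neighborhood therefore reveals almost nothing about a typical output. This is the necessary condition of \cite{grover}. It agrees with the result of Shamai and Verd\'u \cite{sv} that good codes resemble independent sequences on short windows. Grover points to accumulation as the way to meet the condition. We make no claim that it is the only way.

\section{Discussion and Conclusions}
\label{sec:discussion}
The greedy order loses nothing in general. Take a symmetric channel and a product of single parity-check codes of length $k\geq2$, and let $N_i$ be the rest of the block containing $i$. All $\tau_i$ have a common value $\tau$, and each round reads one block. Its first $k-1$ outputs are each independent of everything read earlier and contribute exactly $C$. The last contributes exactly $C-\tau$. So \eqref{eq:info} holds with equality. For $k=2$ and a noiseless channel we have $R=1/2$, $C=\tau=1$ and $P_e=0$, which shows that $k$ cannot be replaced by $k-1$ in \eqref{eq:rate}.

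The rate bound applies to the BEC as to any other channel. The complexity bound charges for $l$ full iterations, so it says nothing about an erasure decoder that uses each edge only once.

The proof also accounts for the form of the loss $\tau/k$. The outputs can be read in groups of at most $k$, and each group ends with an output about which $\tau$ bits were already known.

\end{document}
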